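# Second-order coverage of projection-posterior credible intervals for a monotone density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Ghosal found the limiting coverage of projection-posterior credible intervals for a decreasing density at an interior point. We determine how this limit is approached. Suppose that the density has negative slope at the point and a quadratic Taylor expansion there with remainder of order $5/2$. Let the prior be a Dirichlet process with bounded base density, either unbinned or binned into at least $n^{7/6}$ cells. We expand the coverage up to a remainder of order $n^{-1/2}$ times a power of $\log n$. The term of order $n^{-1/3}$ is a combination of three universal functions. For one-sided intervals it is nonzero for all but one value of the curvature. For equal-tailed intervals two of its three components cancel. The third can be removed by a tuning-free randomization or by a plug-in correction, which gives coverage error $n^{-1/2}$ up to logarithmic factors. For coarser histograms we prove a weaker explicit error bound.

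**Keywords:** Monotone density; projection-posterior; coverage error; Edgeworth expansion; Dirichlet process

## 1. Introduction

We study the accuracy of credible intervals for the value of a decreasing density $g_0$ at an interior point $x_0$, given $n$ independent observations. When $g_0'(x_0)<0$, the maximum likelihood estimator has a Chernoff limit at the rate $n^{-1/3}$ (Prakasa Rao [14]). The scale of this limit involves the unknown derivative, which Deng, Han and Zhang [6] eliminated by a pivot. For isotonic regression, Han and Kato [10] proved that the Chernoff approximation has error at most $n^{-1/3}$ up to logarithmic factors.

A Bayesian alternative is to project draws from an unrestricted posterior on the monotone functions (Lin and Dunson [13]). Chakraborty and Ghosal obtained the limiting coverage of the resulting intervals for regression [3] and for densities [4]. For a histogram prior with $n^{1/3}\ll J\ll n^{2/3}$ bins, Theorem 3.5 of [4] shows that this limit depends on the credibility alone, so the intervals can be recalibrated. Wang and Ghosal [15, 16] treated several dimensions and flatter functions. Groeneboom and Jongbloed [8] related the regression procedure to a percentile bootstrap, and their simulations indicate that the limit is reached only in very large samples. These coverage results give no rate of convergence.

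In this paper we first bound the coverage error for every $J$, including the unbinned Dirichlet process. For fine binning and a slightly smoother density, we then identify the term of order $n^{-1/3}$. It splits into a part that cancels between the two tails, as in regular problems (Hall [9]), and a part caused by the constraint that the total mass is one. Removing the second part gives two-sided intervals with nearly root-$n$ coverage error.

Coverage is the distribution function of a conditional probability, so it is not determined by an approximation to the law of an estimator. Our first bound follows the general plan of [10], namely localization, coupling and anti-concentration, with the last step now needed for a conditional probability. This plan cannot give the expansion, because the coupling error is as large as the term sought. We therefore linearize the coverage in the coupling error. In the linear term, we replace the coupling by an explicit one, using an exact formula for the maximum of a conditioned exponential random walk.

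Section 2 describes the prior and the intervals. Section 3 states the results and Section 4 proves them. Section 5 treats the half-line. Auxiliary lemmas are proved in the Appendix.

## 2. Setup, prior and projection-posterior

Let $D_n=(X_1,\dots,X_n)$ be an i.i.d. sample from a decreasing, possibly unbounded, density $g_0$ on $(0,1]$ with distribution function $G_0$. Fix $x_0\in(0,1)$ with $\theta=g_0(x_0)>0$. We use one of two conditions as $t\to0$, where $b>0$ and $c\in\mathbb R$:

- **(A)** $g_0(x_0+t)=\theta-2bt+O(t^2)$;
- **(B)** $g_0(x_0+t)=\theta-2bt+ct^2/2+O(|t|^{5/2})$.

Let the distribution $G$ have a Dirichlet process prior whose base measure $\alpha$ has Lebesgue density at most $a$, where $a\ge1$. The posterior is the Dirichlet process with base measure $\alpha+\sum_i\delta_{X_i}$. For $J\in\mathbb N$, the *knots* are the points $j/J$, $0\le j\le J$. For $J=\infty$, every point of $[0,1]$ is a knot. Both $\alpha$ and $J$ may depend on $n$.

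Let $g^*$ be the left derivative of the least concave majorant of $G$ restricted to the knots. For finite $J$, its posterior law is the projection-posterior of [4]. Dirichlet parameters $\alpha_1,\dots,\alpha_J$ correspond to $a=\max(1,J\max_j\alpha_j)$. Define

$$Q_n(u)=\inf\{y:\Pi(g^*(x_0)\le y\mid D_n)\ge u\},\qquad \mathcal C_n(u)=[Q_n(u),Q_n(1-u)].$$

For $u\le1/2$, $\mathcal C_n(u)$ is the equal-tailed interval of credibility $1-2u$.

For independent two-sided Brownian motions $W_1,W_2$, let

$$Z_B=P\big(\arg\max_t\{W_1(t)+W_2(t)-t^2\}\le0\mid W_1\big),\qquad A(u)=P(Z_B\le u).$$

The function $A$ is the Bayes–Chernoff distribution function of [3, 4], and $A(1-u)=1-A(u)$. The limiting coverage of $\mathcal C_n(u)$ found in [4] is $1-2A(u)$.

We fix $u_0\in(0,1/2)$, and all bounds are uniform in $u\in[u_0,1-u_0]$. The letter $L$ denotes a quantity $C(\log n)^C$, which may change between occurrences. The constant $C$ depends only on $g_0$, $x_0$, $u_0$ and, when $a$ is assumed bounded, on that bound.

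## 3. Main results

The first result holds for all bin numbers and prior masses.

**Theorem 3.1 (Coverage error).** *Under (A), for all $1\le J\le\infty$ and $a\ge1$,*

$$|P_0(\theta\le Q_n(u))-A(u)|\le Ld_n,\qquad d_n=n^{-1/3}+an^{-2/3}+(n^{1/3}/J)^{1/2}.$$

*For $u\le1/2$, the coverage of $\mathcal C_n(u)$ is $1-2A(u)+O(Ld_n)$.*

In particular, the restriction $J\ll n^{2/3}$ in [4] can be replaced by one on the prior mass. For bounded $a$ and $J\ge n$, the error is $O(Ln^{-1/3})$.

To state the expansion, put

$$\epsilon_n=\Big(\frac{b}{n\theta^2}\Big)^{1/3},\qquad \kappa=2-\frac{\theta c}{6b^2},\qquad \omega=\frac{\theta^2}{b}.$$

**Theorem 3.2 (Expansion of the coverage).** *There are universal continuous functions $B_1,B_2,B_3$ on $(0,1)$ with the following property. If (B) holds, $a$ is bounded and $n^{7/6}\le J\le\infty$, then*

$$P_0(\theta\le Q_n(u))=A(u)+\epsilon_n\{B_1(u)+\kappa B_2(u)+\omega B_3(u)\}+O(Ln^{-1/2}).\tag{3.1}$$

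*These functions satisfy*

$$B_1(1-u)=B_1(u),\qquad B_2(1-u)=B_2(u)<0,\qquad B_3(1-u)=-B_3(u).$$

*Under the same conditions, for $u\le1/2$,*

$$P_0(\theta\in\mathcal C_n(u))=1-2A(u)-2\epsilon_n\omega B_3(u)+O(Ln^{-1/2}).\tag{3.2}$$

Both coverage errors are thus $O(n^{-1/3})$ without a logarithmic factor. Given $\theta$, $b$ and $u$, the one-sided error has exactly this order for all but one value of $c$, because $B_2(u)\ne0$. The curvature does not enter the leading two-sided error.

We give two ways to remove the remaining term in (3.2).

The first is a randomization. Draw one variable $\Gamma'\sim\mathrm{Gamma}(n+1,1)$, independently of the data. Multiply each posterior draw $g^*(x_0)$ by $\Gamma/\Gamma'$, where $\Gamma\sim\mathrm{Gamma}(n,1)$ is generated independently for that draw. Let $\mathcal C_n^\dagger(u)$ be the equal-tailed interval of credibility $1-2u$ for this product, given $(D_n,\Gamma')$. The multiplier is $1+O_P(n^{-1/2})$, and nothing has to be estimated.

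The second is a correction of the level. Let $N_-$ and $N_+$ count the observations in $(x_0-n^{-1/5},x_0]$ and $(x_0,x_0+n^{-1/5}]$, and put

$$\hat\theta=\frac{N_-+N_+}{2n^{4/5}},\qquad \hat b=\frac{N_--N_+}{2n^{3/5}},\qquad \hat\tau=\Big(\frac{\hat\theta^4}{n\hat b^2}\Big)^{1/3}.$$

For a target coverage $1-\gamma$ with $2A(u_0)<\gamma<1$, let $\hat u$ be the smallest root in $[u_0,1/2]$ of $2A(u)+2\hat\tau B_3(u)=\gamma$. Put $\hat u=u_0$ if $\hat b=0$ or there is no root.

**Theorem 3.3 (Second-order accurate intervals).** *Assume (B), bounded $a$ and $n^{7/6}\le J\le\infty$. Then*

- (a) $P_0(\theta\in\mathcal C_n^\dagger(u))=1-2A(u)+O(Ln^{-1/2})$ *for $u\le1/2$, where the probability includes $\Gamma'$;*
- (b) $P_0(\theta\in\mathcal C_n(\hat u))=1-\gamma+O(Ln^{-1/2})$.

Part (a) uses the same recalibration table as [3, 4].

**Remark 3.1.** Conditions (A) and (B) are stronger than the differentiability assumed in [4]. For the range of $J$ used there we prove only Theorem 3.1, and we do not claim that its dependence on $J$ is sharp. The $B_i$ are limits of the Gaussian expectations in (4.14). We do not evaluate them numerically, and we do not determine where $B_3$ is nonzero.

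## 4. Proofs

An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. Bounds on random variables are understood to hold outside a negligible event, uniformly in their indices. By Markov's inequality, any conditional probability of a negligible event is at most $n^{-10}$ in this sense. We take $n$ large and write $c_0$ for a small positive constant.

**Scales.** Choose integers $r,\ell$ such that $\Lambda=2^{-r}\in[\epsilon_n/8,8\epsilon_n]$ and $|\ell-\Lambda\epsilon_n^{-2}|\le2$. Let $T$ be the power of two in $[r,2r)$. Define $m,\epsilon,N,\lambda,\nu$ by

$$m=\ell/\Lambda,\quad \epsilon=m^{-1/2},\quad N=Tm,\quad \lambda=\Lambda^4,\quad (\epsilon_n/\epsilon)^3=1+\nu\epsilon.$$

Then $\epsilon\asymp\Lambda\asymp1/\ell\asymp n^{-1/3}$ and $\nu=O(1)$. Put $t_j=j\Lambda$, and call the intervals $I_j=(t_{j-1},t_j]\subset(0,T]$ *blocks*. Write $[f]$ for the linear interpolant of $f$ at the $t_j$, and $f(I)$ for the increment of $f$ over $I$. Let $k(x)=\mathbb 1\{|x|\le\Lambda\}/(2\Lambda)$.

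**The Gaussian model.** Regard $W_i$ as the pair $W_i^\pm(t)=W_i(\pm t)$, $0\le t\le T$. For a pair $f=(f^+,f^-)$, let $\|f\|$ be its Cameron–Martin norm. Define

$$V^\pm=W_1^\pm+W_2^\pm-[t^2],\qquad M^\pm=\max_{[\lambda,T]}V^\pm,\qquad \Delta=M^+-M^-,$$

$$p=p(W_1)=P(\Delta\le0\mid W_1),\qquad \pi_y=P(|\Delta|\le y\mid W_1).$$

Let $W_1'$ be a Brownian motion that agrees with $W_1$ at the $t_j$ and has new independent bridges between them. Put $p'=p(W_1')$.

Let $h_0$ be the linear interpolant of $2\sqrt t$ at $0$ and at the powers of two in $[\lambda,T]$, and let $h=(h_0,-h_0)$. Then $h_0(t)\ge\sqrt t$ on $[\lambda,T]$, $\|h\|^2=O(\log n)$, and $h$ is linear on every block except the first.

We can write $(W_1,W_1')$ as $z(h,h)$ plus a remainder independent of $z$, where $z$ is centered normal with variance in $[1/L,1]$. A *line* is obtained by varying $z$ with the remainder fixed, and a dot denotes differentiation in $z$. The bridges on the blocks $j\ge2$ are constant along lines. A positive function is *tame* if its logarithm is $L$-Lipschitz along every line. Sums and products of tame functions are tame.

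**Lemma 4.1.**

- (a) *If $f$ is a function of $V=(V^+,V^-)$ with $|f|\le1$, the first two derivatives of $E(f\mid W_1)$ along lines are bounded by $L\{E(|f|\mid W_1)+n^{-10}\}$. In particular, $E(|f|\mid W_1)+n^{-10}$ is tame.*
- (b) *Along every line, $\Phi^{-1}(p)$ and $\Phi^{-1}(p')$ have derivative at most $-1$, where $\Phi$ is the standard normal distribution function.*
- (c) *For $y\ge\Lambda^2$,*
 $$P(M^\pm\le y)\le Cy,\qquad \sup_xP(|M^\pm-x|\le y)\le Ly,\qquad (E\pi_y^2)^{1/2}\le Ly.$$
- (d) *If $Y,Y'$ are tame and $Y'\le L$, then $E[Y'\mathbb 1\{|p-u|\le Y\}]\le LE(YY')+n^{-10}$. The same holds for $p'$.*

Part (d) has two immediate consequences. If $|\tilde p-p|\le Y$ with $Y$ tame, then

$$P(\mathbb 1\{\tilde p\le u\}\ne\mathbb 1\{p\le u\})\le L\,EY+O(n^{-10}).\tag{4.1}$$

If $0\le f\le1$ is a function of $V$, then

$$E[f\,k(p'-u)]\le L\,Ef+n^{-9}.\tag{4.2}$$

Replacing $[t^2]$ by $t^2$ and $[\lambda,T]$ by $[0,\infty)$ changes $\Delta$ by $O(L\epsilon^2)$. Hence $|Z_B-p|\le\pi_{L\epsilon^2}+n^{-10}$, and

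$$P(\mathbb 1\{Z_B\le u\}\ne\mathbb 1\{p\le u\})\le L\epsilon^2.\tag{4.3}$$

By (b), the law of $p$ has no atoms. So (4.3) also shows that $A$ is continuous on $(0,1)$.

**Reduction to random walks.** A posterior draw has the representation

$$G=\frac{\Gamma_0\,n^{-1}\sum_iw_i\delta_{X_i}+\Gamma_\alpha}{\Gamma_0+\Gamma_\alpha(0,1]}.$$

Here $(w_i/n)\sim\mathrm{Dir}(1,\dots,1)$, $\Gamma_0\sim\mathrm{Gamma}(n,1)$, and $\Gamma_\alpha$ is a gamma process with shape measure $\alpha$. These are independent of each other and of the data. Put

$$\mathbb V(x)=\epsilon n\{G(x)-G(x_0)-\theta(x-x_0)\}.$$

By the switch relation, $g^*(x_0)<\theta$ if the supremum of $\mathbb V$ over knots $x\ge x_0$ is smaller than its supremum over knots $x<x_0$. If it is larger, then $g^*(x_0)>\theta$.

Order the observations outward from $x_0$ on each side, and measure spacings on the scale $nG_0$, starting at $x_0$. We retain the right spacings $e_0,\dots,e_N$, the first $N$ left spacings, and the first $N$ weights on each side. The *window* is the interval spanned by the first $N$ observations on each side.

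Let $S^+$ and $\bar S^-$ be the partial sums of the right and left weights. Let $\bar S_i^+=e_1+\dots+e_i$, and let $S^-$ be the partial sums of the left spacings. If $\Gamma_\alpha$ is deleted, the values of $\mathbb V$ at the $i$th observations on the right and left are the *peaks*

$$\epsilon\{S_i^+-q(e_0+\bar S_{i-1}^+)\},\qquad \epsilon\{-q(-S_i^-)-\bar S_{i-1}^-\},\tag{4.4}$$

where $q(y)=n\theta\{G_0^{-1}(G_0(x_0)+y/n)-x_0\}$.

**Lemma 4.2.** *Assume (A) and $a\le n^{2/3}$.*

- (a) *$\mathbb V(x)\le-c_0T^2$ whenever $n\theta|x-x_0|\ge N/2$.*
- (b) *The retained spacings and the retained weights have densities $r_1,r_2\le2$ with respect to the laws of i.i.d. standard exponential variables. If $\Sigma_1,\Sigma_2$ are their respective sums, then*
 $$r_i=1+\frac Nn\Big\{1-\frac{(\Sigma_i-2N)^2}{2N}\Big\}+O(L\epsilon^2).$$

From now on, $P$ and $E$ refer to the model in which the retained variables are i.i.d. exponential. Since $r_i\le2$, events that are negligible in this model remain so in the original one.

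The next lemma keeps one more term in the dyadic construction of Komlós, Major and Tusnády [12]. Let $W$ be a Brownian motion on $[0,T]$. For a dyadic subinterval $I$ of $(0,T]$ with left and right halves $I_-,I_+$, let $\wedge_I$ be the tent function on $I$ of height $1/2$. Put

$$\xi=\frac{W(T)}{\sqrt T},\qquad \xi_I=\frac{W(I_-)-W(I_+)}{\sqrt{|I|}},\qquad \bar\xi_I=\frac{W(I)}{\sqrt{|I|}},$$

$$H(W)(t)=\frac{t}{3T}(\xi^2-1)+\sum_{|I|\ge2\Lambda}\xi_I\bar\xi_I\wedge_I(t).$$

Note that $H(-W)=H(W)$. Let $\beta_j(x)=(W-[W])(t_{j-1}+x\Lambda)$ for $0\le x\le1$.

**Lemma 4.3.** *One can couple $W$ with a walk $(S_i)_{i\le N}$ having i.i.d. standard exponential steps so that the following hold.*

- (a) *The $S_{j\ell}$ are functions of $[W]$, and*
 $$\epsilon(S_{j\ell}-j\ell)=W(t_j)+\epsilon H(W)(t_j)+O(L\epsilon^{3/2}).$$
- (b) *Let $U_{j,i}=(S_{(j-1)\ell+i}-S_{(j-1)\ell})/(S_{j\ell}-S_{(j-1)\ell})$. The pairs $(U_j,\beta_j)$ are independent of each other and of $[W]$. For $|x-i/\ell|\le1/\ell$,*
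 $$\epsilon\ell(U_{j,i}-x)=\beta_j(x)+O(L\epsilon).$$

Apply this independently to $S^+,\bar S^+,S^-,\bar S^-$, with driving motions $W_2^+,-W_1^+,W_1^-,-W_2^-$, respectively. Let $\mathcal D$ be generated by the spacings, $W_1$ and $W_1'$. With $\chi_i=\{W_i^+(T)-W_i^-(T)\}/\sqrt{2T}$, Lemma 4.2(b) becomes

$$r_i=1+\epsilon\omega T(1-\chi_i^2)+O(L\epsilon^2).\tag{4.5}$$

Let $q_3(y)=y+\epsilon_n^3y^2+\kappa\epsilon_n^6y^3$. Inverting the Taylor expansion of $G_0$ shows that $\epsilon(q-q_3)=O(L\epsilon^{3/2})$ on $|y|\le3N$ under (B). Under (A), with $c=0$, the bound is $O(L\epsilon)$.

Modify (4.4) by deleting $e_0$ and replacing $q$ by $q_3$, interpolated linearly within each block of $\ell$ steps. Since $q_3''=O(\epsilon^3)$, interpolation costs $O(L\epsilon^2)$. Deleting $e_0$ raises the right peaks by $\epsilon e_0+O(L\epsilon^2)$. On either side, the $i$th modified peak in block $j$ is

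$$y_{j-1}+\epsilon(s_jU_{j,i}-\bar s_j\bar U_{j,i-1}),\qquad y_j=\epsilon\sum_{l\le j}(s_l-\bar s_l),\tag{4.6}$$

where $s_j$ and $\bar s_j$ are the total rise and fall in the block. Let $\Delta^\flat$ be the largest right modified peak, minus the largest left one, minus $\epsilon e_0$.

Write $W,\bar W$ for the motions driving $S,\bar S$ on a given side. Substituting Lemma 4.3(a) in $q_3$ gives

$$\epsilon s_j=\epsilon\ell+W(I_j)+O(L\epsilon),\qquad \epsilon\bar s_j=\epsilon\ell+\bar W(I_j)+O(L\epsilon),\tag{4.7}$$

$$y_j^\pm=V^\pm(t_j)+\epsilon\,\Xi^\pm(t_j)+O(L\epsilon^{3/2}),\tag{4.8}$$

where

$$\Xi^\pm(t)=\pm\{H(W_2^\pm)(t)-H(W_1^\pm)(t)+2tW_1^\pm(t)-\kappa t^3\}-\nu t^2.$$

Consequently, for $t=t_{j-1}+x\Lambda$ with $(i-1)/\ell<x\le i/\ell$, the peak (4.6) equals $V(t)+R(t)+O(L\epsilon^{3/2})$, where

$$\begin{aligned}R(t)=\epsilon[\Xi](t)&+\{(\epsilon\ell+W(I_j))(U_{j,i}-x)-\beta_j(x)\}\\&-\{(\epsilon\ell+\bar W(I_j))(\bar U_{j,i-1}-x)-\bar\beta_j(x)\}.\end{aligned}\tag{4.9}$$

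Both $W(I_j)$ and $U_{j,i}-x$ are $O(L\sqrt\epsilon)$, so $R=O(L\epsilon)$.

**Proof of Theorem 3.1.** We may assume that $Ld_n\le1$ for the factors $L$ below, since otherwise there is nothing to prove. Let $\Delta_n$ be the right supremum of $\mathbb V$ over the knots in the window, minus the left supremum.

The peaks (4.4) equal $V^\pm(i/m)+O(L\epsilon)$. Without $\Gamma_\alpha$, the process $\mathbb V$ varies by $O(L\epsilon)$ between consecutive observations. The window has $\Gamma_\alpha$-mass $O(L(1+a\epsilon))$, and the total mass is $O(La)$. Thus $\Gamma_\alpha$ changes $\mathbb V$ in the window by $O(L(\epsilon+a\epsilon^2))$.

A bin in the window contains $O(L(1+n/J))$ observations. By the Brownian modulus of continuity, $\mathbb V$ oscillates by $O(Ld_n)$ on each bin. Therefore

$$|\Delta_n-\Delta|\le Ld_n,\tag{4.10}$$

and both suprema are at least $-1$. By Lemma 4.2(a), knots outside the window do not matter.

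Put $\tilde p=E(r_2\mathbb 1\{\Delta_n\le0\}\mid\mathcal D)$. Up to $O(n^{-10})$, the posterior probabilities of $\{g^*(x_0)<\theta\}$ and $\{g^*(x_0)\le\theta\}$ lie between $\tilde p$ and its analogue for $\{\Delta_n<0\}$. All our estimates of $\tilde p$ apply to both versions and allow errors larger than $n^{-10}$. To evaluate either $P_0(\theta\le Q_n(u))$ or $P_0(\theta<Q_n(u))$, it is therefore enough to evaluate

$$E[r_1\mathbb 1\{\tilde p\le u\}].\tag{4.11}$$

By (4.5) and (4.10), $|\tilde p-p|\le\pi_{Ld_n}+L\epsilon$ and $r_1=1+O(L\epsilon)$. Now (4.1), (4.3) and Lemma 4.1(c) give the first claim. The second follows by subtracting $P_0(\theta<Q_n(u))$ from $P_0(\theta\le Q_n(1-u))$. $\square$

The expansion needs two more lemmas. Fix a sufficiently large power $\bar L$ of $\log n$, and put $\delta=\bar L\epsilon$ and $\delta'=\bar L\sqrt\epsilon$. Define the tame functions

$$Y_1=\pi_\delta+\epsilon,\qquad Y_2=\pi_{\delta'}+\epsilon,\qquad Y_3=\sqrt\epsilon\,Y_1+P(|\Delta|\le\delta,\ M^-\le\delta'\mid W_1).$$

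By Lemma 4.1(c) and the independence of the two sides, $E(Y_1Y_2)+EY_3\le L\epsilon^{3/2}$.

A *perturbation* is a function $\zeta$ of $W_1,W_2,e_0$ and the $U_j,\bar U_j$ with $j\ge2$, having two properties:

- $|\zeta|\le\delta/2$ everywhere;
- adding $x\min(t/\Lambda,1)$ to $W_2^+$ changes $\zeta$ by at most $L\sqrt\epsilon\,|x|$.

A random variable $\Delta^\circ$ is *$\zeta$-close* if $|\Delta^\circ-\Delta|\le\delta$ and

$$\Delta^\circ=\Delta+\zeta+O(L\epsilon^{3/2})\quad\text{on }\{|\Delta|\le\delta,\ M^->\delta'\}.$$

**Lemma 4.4 (Linearization).**

- (a) *If $\zeta$ is a perturbation and $\Delta^\circ$ is $\zeta$-close, then*
 $$P(\Delta^\circ\le0\mid\mathcal D)=p-E(\zeta k(\Delta)\mid\mathcal D)+O(LY_3).$$
- (b) *Let $\Theta$ be a function of $W_1$, $e_0$ and the within-block vectors of the spacings with $j\ge2$. Suppose that $|\Theta|$ and its local Lipschitz constant along lines are everywhere at most $LY_1$. If $\tilde p=p-\Theta+O(LY_3)$, then*
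 $$P(\tilde p\le u)-P(p\le u)=E[\Theta\,k(p'-u)]+O(L\epsilon^{3/2}).$$

**Lemma 4.5.** *Let $U$ and $\bar U$ be independent vectors of $\ell-1$ uniform order statistics, with $\bar U_0=0$ and $U_\ell=1$. For $s,\bar s>0$ and $\max(0,s-\bar s)\le y\le s$,*

$$P\Big(\max_{1\le i\le\ell}(sU_i-\bar s\bar U_{i-1})>y\Big)=\Big\{\frac{(s-y)(\bar s+y)}{s\bar s}\Big\}^{\ell-1}.$$

**Proof of Theorem 3.2.** Write $\mathbb E_u[Y]=E[Y\,k(\Delta)\,k(p'-u)]$. By (4.2) and Lemma 4.1(c), $\mathbb E_u[1]\le L$.

*Step 1: the perturbation.* In (4.9), truncate the Gaussian variables $\xi,\xi_I,\bar\xi_I,W_1^\pm(t_j),W(I_j)$ at $\log n$ standard deviations. Truncate $U_{j,i}-x$ at $L\sqrt\epsilon$ and $\epsilon\ell(U_{j,i}-x)-\beta_j(x)$ at $L\epsilon$. Do the same for the falling walks, and truncate $e_0$ at $L$. Nothing changes outside a negligible event, and now $|R^\pm|\le L\epsilon$ everywhere.

A translation by $f$ moves a standardized Gaussian variable by at most $\|f\|$, and only $O(\log n)$ tents are nonzero at any point. Hence a translation that is linear on the blocks $j\ge2$ changes $R^\pm$ on $(\Lambda,T]$ by at most $L\epsilon\|f\|$. With suprema over $(\Lambda,T]$, define

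$$\zeta=\{\sup(V^++R^+)-\sup V^+\}-\{\sup(V^-+R^-)-\sup V^-\}-\epsilon e_0.$$

The function $\min(t/\Lambda,1)$ is constant on $(\Lambda,T]$ and has norm $\Lambda^{-1/2}$, so $\zeta$ is a perturbation. Also, translating $(W_1,W_2)$ by $(xh,-xh)$ leaves $V$ fixed and changes $\zeta$ by at most $L\epsilon|x|$.

On the first blocks, $|V^\pm|\le\delta'/4$. On $\{|\Delta|\le\delta,\ M^->\delta'\}$, all the maxima, perturbed or not, therefore lie beyond the first blocks. Thus $\Delta^\flat$ is $\zeta$-close.

Now consider $\Delta_n$. By (4.10), $|\Delta_n-\Delta|\le\delta$. Moving from an observation to the next knot on its right lowers $\mathbb V$ by at most $\epsilon n\theta/J=O(\epsilon^{3/2})$. When $M^->\delta'$, this move does not take the highest left peak across $x_0$, because $\mathbb V\le\epsilon n\theta/J$ on $[x_0-1/J,x_0]$.

Let $\mathcal A$ be the event that $\Gamma_\alpha$ gives mass more than $\sqrt\epsilon$ to $\{x:n\theta|x-x_0|\le2N\}$, a set which contains the window. This event is independent of $(\mathcal D,W_2)$, and $P(\mathcal A)\le L\sqrt\epsilon$ by Markov's inequality. Off $\mathcal A$, the prior changes $\mathbb V$ in the window by $O(L\epsilon^{3/2})$. So $\Delta_n$ becomes $\zeta$-close if it is replaced by $\Delta+\zeta$ on $\mathcal A$. This replacement changes $P(\Delta_n\le0\mid\mathcal D)$ by $O(L\sqrt\epsilon\,Y_1)$.

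*Step 2: linearization.* By Lemma 4.4(a) and (4.5), $\tilde p=p-\Theta+O(LY_3)$, where

$$\Theta=E\big(\zeta k(\Delta)-\epsilon\omega T(1-\chi_2^2)\mathbb 1\{\Delta\le0\}\mid\mathcal D\big).$$

Clearly $|\Theta|\le LY_1$. When $W_1$ is translated by $xh$, translate $W_2$ by $-xh$ inside the expectation and insert the Cameron–Martin density. Then $\Delta$ is unchanged, while $\zeta$ changes by $O(L\epsilon|x|)$ and $\chi_2$ by $O(L|x|)$. Bounding the derivative of the density as in Lemma 4.1(a), we find that $\Theta$ has local Lipschitz constant at most $LY_1$.

Thus Lemma 4.4(b) applies. By (4.1), we may replace $\tilde p$ by $p$ in $E[(r_1-1)\mathbb 1\{\tilde p\le u\}]$ at a cost of $O(L\epsilon^2)$. With (4.3), this shows that (4.11) equals

$$A(u)+\mathbb E_u[\zeta]+\epsilon\omega b_3(u)+O(L\epsilon^{3/2}),\tag{4.12}$$

where $b_3$ is given in (4.14) below.

*Step 3: a change of coupling.* Let $\Psi(x,y,v)=\frac12\{x+y+\sqrt{(y-x)^2+v^2}\}$. By the law of the maximum of a Brownian bridge, on each side

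$$\sup_{I_j}V=\Psi(V(t_{j-1}),V(t_j),v_j),\qquad v_j=2\sqrt{\Lambda\mathcal E_j}.$$

The $\mathcal E_j$ are i.i.d. standard exponential and independent of $(W_1',[W_2],e_0)$.

Given $(W_1',[W_2],e_0)$, the largest modified peaks of the different blocks are independent. By Lemma 4.5, they have the same conditional laws as

$$\Psi\Big(y_{j-1},\ y_j,\ 2\epsilon\sqrt{s_j\bar s_j(1-e^{-\mathcal E_j/(\ell-1)})}\Big).\tag{4.13}$$

Define $\Delta^\sharp$ like $\Delta^\flat$, using (4.13) for the block maxima. Then $(W_1',\Delta^\sharp)$ and $(W_1',\Delta^\flat)$ have the same law.

Put $\varsigma_j=W(I_j)+\bar W(I_j)$, which equals $\pm(W_2^\pm-W_1^\pm)(I_j)$ on side $\pm$, and let

$$\mathbf x_j=(V(t_{j-1}),V(t_j),v_j),\qquad \mathbf d_j=\big(\Xi(t_{j-1}),\,\Xi(t_j),\,v_j\varsigma_j/(2\Lambda)\big).$$

By (4.7), (4.8) and $\epsilon\ell=\Lambda/\epsilon$, the quantity (4.13) is $\Psi(\mathbf x_j+\epsilon\mathbf d_j)+O(L\epsilon^{3/2})$, and $|\mathbf d_j|\le L$.

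Define $\zeta^\sharp$ like $\zeta$, with $\max_{j\ge2}\Psi(\mathbf x_j+\epsilon\mathbf d_j)$ in place of $\sup(V+R)$. Within $\mathbf d_j$, truncate as before and truncate $\mathcal E_j$ at $L$. For $j\ge2$, adding a multiple of $\min(t/\Lambda,1)$ to $W_2^+$ does not change $v_j$ or $\varsigma_j$. As in Step 1, $\zeta^\sharp$ is a perturbation and $\Delta^\sharp$ is $\zeta^\sharp$-close.

Apply Lemma 4.4(a) to $\Delta^\flat$ and to $\Delta^\sharp$, multiply by $k(p'-u)$, and take expectations. The left sides agree, because $p'$ is a function of $W_1'$. Lemma 4.1(d) bounds the remainders and gives

$$\mathbb E_u[\zeta]=\mathbb E_u[\zeta^\sharp]+O(L\epsilon^{3/2}).$$

*Step 4: the leading term.* On each side, let $j_*\ge2$ maximize $\Psi(\mathbf x_j)$ over $j\ge2$. Put $\eta^\pm=\nabla\Psi(\mathbf x_{j_*})\cdot\mathbf d_{j_*}$, and let $\eta=\eta^+-\eta^--e_0$.

The Taylor remainder of $\Psi$ at $\mathbf x_j$ is $O(L\epsilon^2/v_j)$. The maximizing block is unchanged by the perturbation unless the two largest block maxima are within $2\delta$; call this event $\mathcal T$. Hence $|\zeta^\sharp-\epsilon\eta|\le L\epsilon(f^++f^-)$, where on each side

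$$f=\min\big(1,\ \mathbb 1_{\mathcal T}+\sqrt{\epsilon/\mathcal E_{j_*}}\big).$$

We claim that $Ef\le L\sqrt\epsilon$. Condition on $[V]$ and on all block maxima except the $j$th. In the range $\mathcal E_j\le\log^2n$, the $j$th maximum has hazard rate at most $L/\sqrt\Lambda$. Up to negligible terms, this gives

$$P(j_*=j,\ \mathcal T)\le L\delta\Lambda^{-1/2}P(j_*=j).$$

The event $\{j_*=j\}$ is increasing in $\mathcal E_j$, so also $E[\mathcal E_j^{-1/2}\mathbb 1\{j_*=j\}]\le\sqrt\pi\,P(j_*=j)$. Summing over $j$ proves the claim.

Each $f^\pm$ depends only on $V^\pm$. By (4.2), and Lemma 4.1(c) applied to the opposite side, $\mathbb E_u[f^\pm]\le L\sqrt\epsilon$. Thus $\mathbb E_u[\zeta^\sharp]=\epsilon\,\mathbb E_u[\eta]+O(L\epsilon^{3/2})$. The truncations in $\eta$ can now be removed, since all moments involved grow at most polynomially in $n$.

For a function $\psi$, let $\langle\psi\rangle^\pm$ be the convex combination of $\psi(t_{j_*-1})$ and $\psi(t_{j_*})$ whose weights are the first two coordinates of $\nabla\Psi(\mathbf x_{j_*})$. The forms of $\Xi^\pm$ and $\varsigma_j$ show that

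$$\eta^\pm=\pm\{\sigma^\pm-\kappa\langle t^3\rangle^\pm\}-\nu\langle t^2\rangle^\pm,$$

where $\sigma^\pm=\sigma(W_1^\pm,W_2^\pm)$ for a single function $\sigma$ depending only on $\Lambda$. Define

$$\begin{aligned}
b_1(u)&=\mathbb E_u[\sigma^++\sigma^--1],\\
b_2(u)&=-\mathbb E_u[\langle t^3\rangle^++\langle t^3\rangle^-],\\
b_3(u)&=T\,E[(1-\chi_1^2)\mathbb 1\{p\le u\}]-T\,E[(1-\chi_2^2)\mathbb 1\{\Delta\le0\}k(p'-u)],\\
b_4(u)&=-\mathbb E_u[\langle t^2\rangle^+-\langle t^2\rangle^-].
\end{aligned}\tag{4.14}$$

These functions depend only on $\Lambda$ and are $O(L)$. They are continuous because $p$ and $p'$ have no atoms. From (4.12),

$$P_0(\theta\le Q_n(u))=A(u)+\epsilon_n(b_1+\kappa b_2+\omega b_3+\nu b_4)(u)+O(L\epsilon^{3/2}).\tag{4.15}$$

*Step 5: convergence of the coefficients.* The left side of (4.15) does not depend on our choices of $\ell$ and $\Lambda$. Two consecutive admissible values of $\ell$ give values of $\nu$ that differ by at least $c_0$. Hence $b_4=O(L\sqrt\epsilon)$.

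Fix three decreasing quadratic densities whose pairs $(\kappa,\omega)$ at $x_0=1/2$ are affinely independent. Two linear densities with different slopes and one with $c\ne0$ will do. For each of them and each large $r$, choose $n$ for which both $2^{-r}$ and $2^{-r-1}$ are admissible values of $\Lambda$. Subtracting the two versions of (4.15) shows that each of $b_1,b_2,b_3$ changes by $O(r^C2^{-r/2})$ when $r$ increases by one.

These bounds are summable. So $b_i$ converges locally uniformly to a continuous function $B_i$, and $b_i-B_i=O(L\sqrt\epsilon)$. This proves (3.1), and the same expansion holds for $P_0(\theta<Q_n(u))$.

*Step 6: symmetry and sign.* Exchanging the two sides preserves the Gaussian law and maps $(\Delta,p,p')$ to $(-\Delta,1-p,1-p')$. Here $P(\Delta=0\mid W_1)=0$, since $\Delta$ is strictly increasing in the direction $h$. It follows that $b_1$ and $b_2$ are symmetric about $1/2$. Since $E(1-\chi_i^2)=0$ and $\chi_2$ is independent of $p'$, the function $b_3$ is antisymmetric. This gives the stated symmetries and (3.2).

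For the sign of $B_2$, let $\psi(t)=\min\{(t-1)_+,1\}\le t^3$ and $\boldsymbol\psi=(\psi,-\psi)$. Apply Lemma 4.4 and Step 4 to the perturbation defined by $R^\pm=\pm\epsilon\psi$, with $e_0$ and $\varsigma_j$ set to zero. This gives

$$\begin{aligned}\epsilon^{-1}\{P(p(W_1+\epsilon\boldsymbol\psi)\le u)-P(p\le u)\}&=\mathbb E_u[\langle\psi\rangle^++\langle\psi\rangle^-]+o(1)\\&\le-b_2(u)+o(1).\end{aligned}$$

By the Cameron–Martin formula and (4.3), the left side tends to $E[\mathcal W\,\mathbb 1\{Z_B\le u\}]$, where $\mathcal W$ is the Wiener integral of $\boldsymbol\psi'$ with respect to $W_1$.

The map $x\mapsto Z_B(W_1+x\boldsymbol\psi)$ is nonincreasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Given the part of $W_1$ independent of $\mathcal W$, the indicator is therefore a nonconstant nondecreasing function of $\mathcal W$. The expectation is positive, so $B_2(u)<0$. $\square$

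**Proof of Theorem 3.3.** (a) The switch relation now involves the process

$$\epsilon\{\Gamma(G(x)-G(x_0))-\Gamma'\theta(x-x_0)\}.$$

Multiply the weights by $\Gamma/n$ and the spacings by $\rho=\Gamma'/n$. The new weights are i.i.d. standard exponential. By the density in the proof of Lemma 4.2(b), the old spacings divided by $n$ have the law of $2N+1$ coordinates of a uniform Dirichlet vector with $n+1$ components, up to a negligible error in total variation. So the new spacings are also i.i.d. standard exponential, up to such an error. We may thus take $r_1=r_2=1$.

Both multipliers are $1+O(Ln^{-1/2})$, so Lemma 4.2(a) remains valid. The function $q$ is replaced by $\rho q(\cdot/\rho)$, and $\epsilon\{\rho q(y/\rho)-q_3(y)\}=O(L\epsilon^{3/2})$ for $|y|\le3N$. Adjoin $\Gamma'$ to $\mathcal D$ using its conditional law given the new spacings. The proof of Theorem 3.2 now applies with the same $\zeta$ and without the term $b_3$. The terms $B_1$ and $B_2$ cancel between the two endpoints.

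(b) By (B) and Bernstein's inequality, $\hat\theta-\theta$ and $\hat b-b$ are $O(Ln^{-1/5})$. Hence $\hat\tau-\epsilon_n\omega=O(Ln^{-8/15})$. Outside a negligible event, the root $\hat u$ exists by continuity.

Let $\mathcal N(u)=P_0(\theta\notin\mathcal C_n(u))$. By (3.2), outside a negligible event $\hat u$ lies in the deterministic set

$$\mathcal U=\{u\in[u_0,1/2]:|\mathcal N(u)-\gamma|\le Ln^{-1/2}\}.$$

The events $\{\theta\notin\mathcal C_n(u)\}$ increase with $u$. Their union and their intersection over $\mathcal U$ therefore both have probability $\gamma+O(Ln^{-1/2})$. The event $\{\theta\notin\mathcal C_n(\hat u)\}$ lies between them, up to a negligible event. $\square$

## 5. Extension to unbounded domain

Theorems 3.1–3.3 also hold for a decreasing density on $(0,\infty)$, with no tail condition. Take the knots to be all $j/J$, $j\ge0$, or all points if $J=\infty$. Assume that both the density and the total mass of $\alpha$ are at most $a$.

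The domain enters the argument only through the total prior mass and Lemma 4.2(a). The proof of that lemma applies unchanged, because for $x-x_0>1$ the prior mass between $x_0$ and $x$ is bounded by the total mass.

## Appendix

**Proof of Lemma 4.1.** (a) Let $\mathcal W$ be the Wiener integral of $h'$ with respect to $W_2$. By the Cameron–Martin formula, the two derivatives are $E(f\mathcal W\mid W_1)$ and $E(f(\mathcal W^2-\|h\|^2)\mid W_1)$. Split each expectation at $|\mathcal W|=\|h\|\log n$.

(b) Let $\mathcal B$ be the Cameron–Martin unit ball. The Gaussian isoperimetric inequality (Borell [2]) states that, for closed $\mathcal S$ and $x\ge0$,

$$\Phi^{-1}(P(W_2\in\mathcal S+x\mathcal B))\ge\Phi^{-1}(P(W_2\in\mathcal S))+x.$$

If $\|f\|\le x$, then $|f^\pm(t)|\le x\sqrt t\le xh_0(t)$ on $[\lambda,T]$. Adding $f-xh$ to $V$ therefore cannot increase $\Delta$. Taking $\mathcal S=\{\Delta\le0\}$ with $W_1=w$ fixed gives $\Phi^{-1}(p(w-xh))\ge\Phi^{-1}(p(w))+x$. Also $0<p<1$, since Wiener measure has full support.

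(c) On $[\lambda,1]$, the drift of $V^\pm$ is at least $-2$. The maximum over a fixed interval of a Brownian motion with constant drift has a bounded density. Hence $P(M^\pm\le y)\le C(y+E|V^\pm(\lambda)|)\le Cy$.

Let $F^\pm(x)=P(M^\pm\le x\mid W_1)$. The set $\{(W_2,x):M^\pm\le x\}$ is convex and Gaussian measures are log-concave (Borell [1]), so $F^\pm$ is log-concave.

The symmetric set $\mathcal S=\{w:|w(t)|\le\sqrt t\log n\text{ on }[\lambda,T]\}$ has negligible complement. If $W_1^\pm\in\mathcal S$, the Cameron–Martin formula and Jensen's inequality give

$$F^\pm(0)\ge P(W_2^\pm\in\mathcal S-2h_0\log n)\ge\tfrac12e^{-2\|h_0\|^2\log^2n}\ge e^{-L}.$$

By concavity, the slope of $\log F^\pm$ at $x>0$ is at most $L/x$. Thus

$$P(|M^\pm-x|\le y\mid W_1)\le L(y/x)F^\pm(2x),\qquad x\ge2y.$$

Taking expectations proves the second bound for $x\ge2y$. For $x<2y$ it follows from the first.

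Finally, split according to the dyadic size of $M^-$:

$$\pi_y\le F^+(3y)F^-(2y)+L\sum_{i\ge1}2^{-i}F^+(2^{i+2}y)F^-(2^{i+1}y).$$

The functions $F^+$ and $F^-$ are independent, and $E\{F^\pm(x)^2\}\le\min(1,Cx)$ for $x\ge y$. The first term has $\mathbb L_2$-norm at most $Cy$, and the $i$th summand has norm at most $\min(2^{-i},Cy)$. Summation proves the third bound.

(d) By (b), each line has a unique $z_*$ with $p(z_*)=u$, and

$$|p(z)-u|\ge c_0\min(1,|z-z_*|).\tag{A.1}$$

Let $\varphi$ be the density of $z$, and let $K$ be a sufficiently large power of $\log n$. The region $Y\ge1/K$ contributes at most $KE(YY')$, and the region $|z|>\log n$ is negligible.

At any other point with $|p-u|\le Y$, we have $|z-z_*|\le Y(z)/c_0\le1/(c_0K)$. On this neighborhood of $z_*$, the functions $Y,Y',\varphi$ vary by bounded factors. The contribution of the line is therefore at most $C(YY'\varphi)(z_*)\le CK\int YY'\varphi\,dz$. Average over lines. The proof for $p'$ is identical. $\square$

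**Proof of Lemma 4.2.** (a) Let $d=n\theta|x-x_0|\ge N/2$ and $\mu=n|G_0(x)-G_0(x_0)|$, so that $\mu\ge c_0N$. Condition (A) at $d=N/2$ and the monotonicity of $g_0$ give

$$\mu\le(1-c_0T\epsilon)d\quad(x>x_0),\qquad \mu\ge(1+c_0T\epsilon)d\quad(x<x_0).$$

By Bernstein's inequality for binomial and gamma variables and a union bound, the total weight between $x_0$ and $x$ is

$$\mu\{1+O(\log n/\sqrt N)\}=\mu\{1+O(\epsilon\sqrt T)\}.$$

The process $\Gamma_\alpha$ adds mass $O(a|x-x_0|+\log^2n)=O(\epsilon d)$ and changes the normalization by a factor $1+O(\epsilon)$. These relative errors are $o(T\epsilon)$. After decreasing $c_0$, we obtain $\mathbb V(x)\le-2c_0T\epsilon^2d\le-c_0T^2$.

(b) This is the density comparison of Diaconis and Freedman [7], taken one term further. With $K=2N+1$, the spacings have density

$$\frac{n!}{(n-K)!\,n^K}(1-s/n)^{n-K},$$

where $s$ is their sum. It is restricted to the region where both sides fit in the support, whose complement is negligible.

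Divide by $e^{-s}$ and take logarithms. By Stirling's formula, the value at $s=K$ is $-\frac12\log(1-K/n)+O(1/n)$. The derivative in $s$ is $(K-s)/(n-s)$. So the ratio is at most $2$, and for $|s-K|\le L/\epsilon$ its logarithm is $\{K-(s-K)^2\}/(2n)+O(L\epsilon^2)$.

The weights have density $(n-1)!\,(1-s/n)^{n-1-2N}/\{(n-1-2N)!\,n^{2N}\}$, and the same calculation applies. $\square$

**Proof of Lemma 4.3.** (a) Let $S_N$ be the $\mathrm{Gamma}(N,1)$ quantile at $\Phi(\xi)$. Recursively, split the sum $S_I$ belonging to a dyadic interval $I$ with $|I|\ge2\Lambda$. The left half receives the fraction given by the $\mathrm{Beta}(K/2,K/2)$ quantile at $\Phi(\xi_I)$, where $K=m|I|$. Since $\xi$ and the $\xi_I$ are independent, the block sums are independent $\mathrm{Gamma}(\ell,1)$ variables.

For $\ell\le K\le N$, consider two variables:

- $\sqrt K(2B-1)$, where $B\sim\mathrm{Beta}(K/2,K/2)$;
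- the larger root $x$ of $S=K+\sqrt Kx+(x^2-1)/3$, where $S\sim\mathrm{Gamma}(K,1)$, set to $-\infty$ if there is no real root.

By Stirling's formula, both have density $\Phi'(x)\{1+O(L/K)\}$ on $|x|\le2\log n$. By Chernoff bounds, both have mass $O(e^{-\log^2n})$ outside this range. Their quantiles at $\Phi(x)$ are therefore $x+O(L/K)$ for $|x|\le\log n$. This gives

$$S_N=N+\sqrt N\xi+(\xi^2-1)/3+O(L/\sqrt N),$$

$$S_{I_-}-S_{I_+}=S_I\{\epsilon\xi_I|I|^{-1/2}+O(L\epsilon^3|I|^{-3/2})\}.$$

Multiplying the fractions along a branch yields $S_I=m|I|\{1+\epsilon\bar\xi_I|I|^{-1/2}+O(L\epsilon^2/|I|)\}$. Hence

$$\epsilon(S_{I_-}-S_{I_+})=\sqrt{|I|}\,\xi_I+\epsilon\xi_I\bar\xi_I+O(L\epsilon^2|I|^{-1/2}).$$

Part (a) follows by substitution in the identity

$$S_{j\ell}-j\ell=(S_N-N)t_j/T+\sum_{|I|\ge2\Lambda}(S_{I_-}-S_{I_+})\wedge_I(t_j).$$

(b) Normalized exponential partial sums are uniform order statistics, independent of their total. By Csörgő and Révész [5], $\ell-1$ uniform order statistics can be coupled with a Brownian bridge $\mathbb B$ so that

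$$P\Big(\max_i|\ell U_i-i-\sqrt\ell\,\mathbb B(i/\ell)|>C\log\ell+y\Big)\le Ce^{-y/C},\qquad 0\le y\le\sqrt\ell/C.$$

Use this independently in each block, with $\mathbb B=\beta_j/\sqrt\Lambda$ and $y=\log^2n$. The claim follows from $\epsilon\sqrt\ell=\sqrt\Lambda$ and the Brownian modulus of continuity. $\square$

**Proof of Lemma 4.4.** (a) The variable

$$\mathbb 1\{\Delta^\circ\le0\}-\mathbb 1\{\Delta\le0\}+\zeta k(\Delta)$$

is bounded in absolute value by $L\mathbb 1\{|\Delta|\le\delta\}$. The event $\{M^-\le\delta'\}$ therefore contributes $O(LY_3)$. On its complement, it suffices by monotonicity to treat $\Delta^\circ=\Delta+\zeta\pm L\epsilon^{3/2}$.

Let $x=W_2^+(\Lambda)$, with normal density $\varphi_\Lambda$. Condition on $\mathcal D$, on all other block increments, and on all bridges and within-block vectors. For $|x|\le\sqrt\Lambda\log n$, the maximum of $V^+$ on the first block is at most $\delta'/2$. Since $M^->\delta'$, there is an $x_*$, free of $x$, such that $\Delta=x-x_*$ whenever either side is at least $-2\delta$.

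The case $|x_*|>\frac12\sqrt\Lambda\log n$ contributes negligibly. Otherwise, for $|x-x_*|\le\delta$,

$$\zeta(x)=\zeta(x_*)+O(L\epsilon^{3/2}),\qquad \varphi_\Lambda(x)=\varphi_\Lambda(x_*)\{1+O(L\sqrt\epsilon)\}.$$

The difference of indicators integrates to $-\zeta(x_*)\varphi_\Lambda(x_*)$, and $\zeta k(\Delta)$ integrates to $\zeta(x_*)\varphi_\Lambda(x_*)$, both with error $O(L\epsilon^{3/2}\varphi_\Lambda(x_*))$. The conditional probability of $\{|\Delta|\le\delta\}$ is of order $\delta\varphi_\Lambda(x_*)$. Averaging given $\mathcal D$ bounds the error by $L\sqrt\epsilon\,Y_1$.

(b) By monotonicity, we may assume that $\tilde p=p-\Theta\pm LY_3$. Put

$$F=\mathbb 1\{\tilde p\le u\}-\mathbb 1\{p\le u\}-\Theta k(p'-u).$$

The difference $W_1-W_1'$ is constant along lines, and its supremum norm is at most $\delta'/2$. Thus $p-p'$ is the conditional mean of a function of $V$ bounded by $\mathbb 1\{|\Delta|\le\delta'\}$. By Lemma 4.1(a),

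$$|p-p'|+|\dot p-\dot p'|\le LY_2.\tag{A.2}$$

Since $Y_3\le2Y_1\le2Y_2$ and $\Lambda\le CY_2$, we have $F=0$ unless $|p-u|\le LY_2$.

Let $z_*$, $\varphi$ and $K$ be as in the proof of Lemma 4.1(d), and let a star denote evaluation at $z_*$. Call a line *regular* if $|z_*|\le\log n$ and $Y_{2*}\le K^{-6}$. On such a line, let $I=[z_*-K^{-2},z_*+K^{-2}]$. The tame functions and $\varphi$ vary by bounded factors on $I$. Moreover, $|\dot p_*|\ge c_0$ and $|\ddot p|\le L$.

Within $I$, the two indicators in $F$ differ only where $|z-z_*|\le LY_{1*}$. There,

$$\tilde p-u=\dot p_*(z-z_*)-\Theta_*+O(L(Y_{1*}^2+Y_{3*})).$$

Consequently,

$$\int_I(\mathbb 1\{\tilde p\le u\}-\mathbb 1\{p\le u\})\varphi\,dz=\frac{\Theta_*\varphi_*}{|\dot p_*|}+O(L\varphi_*(Y_{1*}^2+Y_{3*})).$$

By (A.1) and (A.2), $p'$ crosses the whole of $[u-\Lambda,u+\Lambda]$ within distance $LY_{2*}$ of $z_*$. In that range,

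$$\dot p'=\dot p_*+O(LY_{2*}),\qquad \Theta=\Theta_*+O(LY_{1*}Y_{2*}),\qquad \varphi=\varphi_*\{1+O(LY_{2*})\}.$$

Changing variables from $z$ to $p'$ gives

$$\int_I\Theta k(p'-u)\varphi\,dz=\frac{\Theta_*\varphi_*}{|\dot p_*|}+O(L\varphi_*Y_{1*}Y_{2*}).$$

The leading terms cancel. By tameness, $|\int_IF\varphi\,dz|\le L\int(Y_1Y_2+Y_3)\varphi\,dz$.

It remains to consider points outside the intervals $I$ of regular lines. Apart from a negligible event, (A.1) and tameness show that $F\ne0$ forces $Y_2\ge K^{-7}$ at such points. Their contribution is at most

$$K^7E\big[Y_2\mathbb 1\{|p-u|\le LY_1\}+LY_1Y_2\,k(p'-u)\big]\le LE(Y_1Y_2),$$

by Lemma 4.1(d). Hence $|EF|\le LE(Y_1Y_2+Y_3)\le L\epsilon^{3/2}$. $\square$

**Proof of Lemma 4.5.** We use the path exchange of Karlin and McGregor [11]. Let $N_1$ be the counting function of the $\ell-1$ points $sU_i$ in $[0,s]$. Let $N_2$ be that of the $\ell-1$ points $y+\bar s\bar U_i$ in $[y,y+\bar s]$.

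Up to a null set, the event occurs exactly when $N_1(x)\le N_2(x)$ for some $x\in[y,s)$. Since $N_1(y)\ge N_2(y)=0$, this is equivalent to the two functions meeting in $[y,s)$.

Exchange the points to the right of the first meeting. The result is a pair of configurations of $\ell-1$ points each, one in $[0,y+\bar s]$ and one in $[y,s]$. Every such pair meets in $[y,s)$, because its second counting function rises from $0$ to $\ell-1$ there. The exchange is therefore a volume-preserving bijection between the event and all such pairs. The ratio of volumes is $\{(y+\bar s)(s-y)/(s\bar s)\}^{\ell-1}$. $\square$
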